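# Incremental Compression Without Dead Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive inference rests on finding short programs. Incremental compression tries to find them by small steps, none of which has to be taken back. It is proven that this is possible for every string, with two fixed finite automata as the only steps. There is a universal programming language, optimal in Kolmogorov's sense, in which every halting program other than the shortest one for its output is turned by one of the two automata into an equivalent program that is one bit shorter. Consequently, one feature and finitely many finite-state descriptive maps compress every string to its Kolmogorov complexity, up to a constant independent of the number of steps. It is further shown that one map never suffices, and that $\sqrt m$ is the exact order of the edit distance needed to avoid dead ends among programs of length $m$.

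**Keywords:** Incremental compression · Algorithmic complexity · Local search · Finite automata · Expander graphs · Online matching

## 1 Introduction

Universal search finds a short description of a string by trying exponentially many unrelated programs [1]. Franz [2] proposed to start from the data and shorten it in layers. In each layer a simple *descriptive map* computes a shorter string, from which a *feature* recovers the previous one. For this to work, the steps must lose no description length, they must be easy to compute, and they must not lead into dead ends. His paper closes by asking whether all compressible strings can be compressed incrementally and how the steps are to be found.

Franz, Antonenko and Soletskyi [3] corrected and extended the theory. Their decomposition has an error of $O(\log l(x))$ per step. They also observed that a universal machine is a feature of every sufficiently compressible string, and obtained descriptive maps of constant length. These maps, however, run all shorter candidates until one reproduces the data. Exhaustive search is thus still contained in a single step.

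The strongest related results on producing candidates concern short lists. Bauwens, Makhlin, Vereshchagin and Zimand [4] compute from $x$ a list of $O(l(x)^2)$ strings containing a program for $x$ that is shortest up to a constant, and prove this size optimal. Teutsch [5] and Zimand [6] obtain polynomial lists in polynomial time. These lists grow with $x$ and reach the final description in one jump. For improving a given program, Vereshchagin [7] proved that lists must be exponential on standard machines. More recently, Silva [8] gave exponential lower bounds for searches that see only the scores of their candidates, and Myrisiotis [9] studied the connectivity of the equally long programs for a string.

The present paper shows that dead ends can be removed altogether by the choice of language. Each program has two neighbours, both computed by one pass of a finite automaton, and greedy descent from any halting program ends at the shortest equivalent one (Theorem 2). Every other language can be compiled into this one. It follows that all strings compressible by more than a constant are incrementally compressible, by descriptive maps that perform no search (Theorem 3). Theorems 5–7 show that the number of maps, their nonlocal action and the cost of compilation cannot be essentially reduced. The results concern the candidates and the paths between them. They do not make the candidates fast to run, as Sect. 7 explains.

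Several tools are borrowed. The use of online matching to obtain descriptions goes back to Muchnik and to Musatov, Romashchenko and Shen [10, 11]. Routing through expanders while closing off congested vertices comes from nonblocking networks [12, 13]. The combination of a spectral expander with a random graph of constant size follows [14], and expanders were applied to compression in [15].

## 2 Preliminaries

Strings are binary, $l(x)$ is the length of $x$ and $\epsilon$ is the empty string. A *machine* is a partial computable map $D$ from strings to strings, and

$$C_D(x)\equiv\min\{l(q): D(q)=x\},$$

with $\min\varnothing=\infty$. A machine $V$ is *optimal* if $C_V\le C_D+O(1)$ for every $D$. It is *standard* if for every $D$ there is a total computable $\sigma$ with $V(\sigma(q))=D(q)$ and $l(\sigma(q))\le l(q)+O(1)$. Equalities of this kind include the case that both sides are undefined. Fix a standard machine $D_0$ and write $C\equiv C_{D_0}$ for plain complexity. The prefix complexity $K$ satisfies $C\le K+O(1)$ [16].

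As in [3], $f(r)$ denotes the output of the program $f$ on a universal prefix machine with auxiliary input $r$. A map is *finite-state* if a deterministic finite automaton with output computes it in one pass from left to right. Such maps are closed under composition.

The following theorem on the expanders of Margulis and of Gabber and Galil is used ([17]; see [18, Theorem 8.2]). For every $N$, the eight permutations

$$(a,b)\mapsto(a\pm2b,\,b),\quad(a\pm(2b+1),\,b),\quad(a,\,b\pm2a),\quad(a,\,b\pm(2a+1)) \tag{2.1}$$

of $(\mathbb Z/N\mathbb Z)^2$ define a graph whose adjacency operator has norm at most $5\sqrt2$ on the functions of mean zero.

## 3 An Example

Suppose that the shortest known program for $x$ has a million bits, and that much later an unrelated program of half that length also prints $x$. A language without dead ends must now provide a chain of ever shorter programs for $x$, beginning at the old one. It cannot reserve such a chain in advance for every $x$, because there are too few short strings. Nor can it revoke the meaning of any program. It must keep a way down open from every program without knowing which will need it.

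To see how this can be done, regard the strings of length $m$ as the edges of a graph whose vertices are the strings of length $m-300$. Suppose first that the strings to be compressed form a known forest. Direct every edge away from a root. Each edge is then identified by its head, which saves 300 bits. The encoder only has to compute one of the two endpoints and needs no understanding of the string.

In general the compressible strings do not form a forest, and they become known one at a time. But they are few, and in an expander every small set of edges is sparse. This weaker property turns out to be sufficient.

## 4 Definitions

**Definition 1 (Features and descriptive maps [2]).** *A string $f$ is a **feature** of $x$, with **descriptive map** $f'$ and **parameters** $r=f'(x)$, if*

$$f(r)=x\quad\text{and}\quad l(f)+l(r)<l(x). \tag{4.1}$$

Incremental compression repeats this step on the parameters. Following [3], the last parameters are kept as part of the description.

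**Definition 2 (Moves and dead ends).** *A **neighbourhood** assigns to each string a set of shorter strings. A **move** is a total computable map that shortens every nonempty string. A finite set of moves defines a neighbourhood by its images.*

*A halting program $p$ of a machine $V$ is **stuck** if none of its neighbours has the output $V(p)$. Its **excess** is $l(p)-C_V(V(p))$. A **dead end** is a stuck program of positive excess.*

A *descent* passes from a program to any neighbour with the same output until it is stuck. If there are no dead ends, every descent reaches a shortest program.

## 5 A Single Descent Step

The first task is to shorten every member of a small set of strings without collisions, while the set is still being enumerated. The proofs of all statements are collected in the appendix.

Read a string $z=a_0b_0a_1b_1\ldots$ as two interleaved binary numbers, least significant bit first. Each map in (2.1) is computed by an automaton that writes one bit for each bit read, remembering a carry and a bounded number of earlier bits. These automata act on strings of odd length as well. A string $s$ of 300 bits names a sequence of 100 of them, whose composition is denoted by $A_s$.

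For $m>320$, let $\Gamma_m$ be the multigraph on $\{0,1\}^{m-300}$ in which the $m$-bit string $sz$, with $l(s)=300$, is an edge from $z$ to $A_s(z)$. Put $\rho\equiv2^{284}$.

**Lemma 1.** *Each $A_s$ permutes the vertices of $\Gamma_m$. Every set $W$ of at most $2^{m-317}$ vertices spans at most $\rho|W|$ edges.*

The few edges that have to share an endpoint will be told apart by a fixed table.

**Lemma 2.** *There are functions $h_j:\{0,1\}^{301}\to\{0,1\}^{287}$, for $j\in\{0,1\}^{11}$, with the following property. For every set $T\subseteq\{0,1\}^{301}$ with $|T|\le4\rho$, one can choose indices $j(\alpha)$ such that the values $h_{j(\alpha)}(\alpha)$, $\alpha\in T$, are distinct.*

Fix such a table. Define $2^{12}$ finite-state maps $G_w$, for $w\in\{0,1\}^{12}$, by

$$G_{0j}(sz)\equiv1\,h_j(0s)\,z,\qquad G_{1j}(sz)\equiv1\,h_j(1s)\,A_s(z). \tag{5.1}$$

Each shortens its input by exactly 12 bits, and each output begins with 1.

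**Theorem 1 (Shortening without collisions).** *There is an algorithm that, given $m>320$, receives fewer than $2^{m-320}$ distinct strings $y$ of length $m$ one at a time and answers each with a word $w\in\{0,1\}^{12}$, such that the resulting strings $G_w(y)$ are distinct. The $i$th answer is given before the next request, in time polynomial in $i$ and $m$.*

## 6 A Language Without Dead Ends

The maps (5.1) save 12 bits and require 12 bits of choice. The choice can therefore be spread over 12 binary steps, each of which saves one bit. This leads to the main result. Let $c\equiv356$.

**Theorem 2 (Descent by two automata).** *There are two finite-state maps $g_0,g_1$, each shortening every nonempty string by exactly one bit, and a map $t$ computable in linear time with $l(t(q))=5l(q)+1033$, such that for every machine $D$ there is a machine $V$ with the following properties.*

1. *$V(0^cx)=x$ for all $x$, and $V(t(q))=D(q)$ for all $q$.*
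2. *Every $x$ has exactly one shortest $V$-program, and*
$$C_V(x)=\min\{C_D(x),\,l(x)\}+c. \tag{6.1}$$
3. *Every other $V$-program $p$ for $x$ satisfies $V(g_0(p))=x$ or $V(g_1(p))=x$.*

For $D=D_0$ the machine $V$ is optimal, every machine can be compiled into it, and it has no dead ends. A descent may begin with the raw data $0^cx$, with a compiled program, or with any other halting program. Two halting programs have the same output exactly when their descents end at the same string.

No record of the choices is kept beside the current program. This is why the overhead in (6.1) does not grow with the number of steps. Moreover, the automata do not depend on $D$. The construction is uniform in a condition $z$ supplied to $D$ and $V$, so the same two automata reach $C(x|z)+O(1)$ without reading $z$.

In the terms of Definition 1, the theorem answers the question of [2] as follows.

**Theorem 3 (Universal incremental compression).** *There are a string $f$ and finite sets $F_1,F_2$ of finite-state maps with the following property. Start with any string $r_0\equiv x$. In step $i$, choose any map $f'$ with $f(f'(r_{i-1}))=r_{i-1}$, from $F_1$ if $i=1$ and from $F_2$ otherwise, and put $r_i\equiv f'(r_{i-1})$. Stop when there is no such map. Whatever choices are made, the process stops at some $r_k$, and*

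1. *$l(f)+l(r_i)<l(r_{i-1})$ for $1\le i\le k$, so that $f$ is a feature in every step;*
2. *$l(r_k)=C(x)+O(1)$;*
3. *$K(x|r_i)=O(1)$ and $K(r_i|x,i)=O(1)$ for $0\le i\le k$.*

*The constants are independent of $x$, $i$ and $k$.*

The accounting differs from [2, 3], where each layer pays for its own feature. Here all layers share one feature. By part 3, the string $r_k$ alone describes $x$, and even the number of layers need not be stored.

## 7 Efficiency and Limits of Descent

Theorem 2 yields a simple search procedure. Start with $p=0^cx$, run $V$ on $g_0(p)$ and $g_1(p)$ in parallel, and replace $p$ by the first that prints $x$. The procedure never backtracks and eventually holds the shortest program. As usual, it cannot in general recognize that it has finished.

**Theorem 4 (Cost of descent).** *The machine $V$ of Theorem 2 can be chosen such that the following holds. If $D(q)=x$ in $\tau$ steps and $l(q)<l(x)$, then the procedure reaches a program of length $l(q)+c$ after testing at most $2(l(x)-l(q))$ candidates. The total time is polynomial in $2^{l(q)}\tau$.*

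The number of candidates is thus a sum over the steps, as intended in [2], and each candidate is produced in linear time. The remaining cost lies in running them. It is polynomially related to that of Levin search, and no speedup of the total time is claimed. For an efficiently universal $D$, a bound polynomial in $l(q)+\tau$ would distinguish the outputs of a length-doubling pseudorandom generator from random strings. It is therefore impossible if one-way functions exist [19].

The following theorems show how little room there is to simplify Theorem 2. Their negative statements apply to all optimal machines.

**Theorem 5 (Two moves are necessary).** *With respect to a single move, every optimal machine has dead ends of arbitrarily large excess.*

The automata $g_0,g_1$ may change bits throughout the program. One might hope to use only small mutations. Let $N_r(p)$ consist of the shorter strings obtainable from $p$ by at most $r(l(p))$ insertions, deletions and substitutions of bits.

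**Theorem 6 (Threshold for edits).**

1. *If $r(m)=o(\sqrt m)$, every optimal machine has dead ends of arbitrarily large excess with respect to $N_r$.*
2. *If $r(m)=\lceil\sqrt m\rceil+2$, some optimal machine has no dead ends with respect to $N_r$.*

The proof of part 1 uses only that the number of ones changes by at most $r$. It remains valid if arbitrary rearrangements of the bits are allowed for free.

Finally, the compiler $t$ lengthens programs by a constant factor. It follows from Vereshchagin's theorem [7] that some such factor is needed.

**Theorem 7 (Cost of compilation).** *Let $V$ be an optimal machine whose stuck programs, with respect to some finite set of moves, have bounded excess. If $t$ is total computable and $V(t(q))=D_0(q)$ for all $q$, then*

$$\limsup_{l(q)\to\infty}\frac{l(t(q))}{l(q)}>1.$$

## 8 Discussion

Three difficulties meet in the search for short programs: producing candidates, avoiding local minima, and running the candidates. The first two can be removed simultaneously, for all strings and at an additive constant cost in description length. In particular, there are no strings that are substantially compressible but not incrementally compressible.

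Theorem 7 also gives a precise reason for starting from the data, as descriptive maps do. A standard machine always has dead ends with respect to finitely many moves. Yet a machine that simulates $V$ after a fixed prefix contains a copy of $V$ that is closed under the two moves, applied behind that prefix. A descent that begins with the data in this copy never meets a dead end.

The construction is not a practical compressor. The table of Lemma 2 is finite but enormous, and the feature $f$ carries out an enumeration and expresses no recognizable property of the data. It remains open whether very small automata suffice. It is also open whether an optimal prefix-free machine can be free of dead ends with respect to finitely many moves, since the paths constructed here are disjoint but need not form a prefix-free set.

## A Proofs

*Proof (Lemma 1).* For even length, the eight automata are the permutations (2.1), and the norm bound of Sect. 2 applies.

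The automata commute with deletion of the last bit. Hence they are also permutations for odd length, with the same inverse pairs. A function of mean zero on strings of odd length lifts to a function of mean zero that ignores one further bit. Lifting commutes with the adjacency operator and multiplies all norms by the same factor. So the bound $5\sqrt2$ holds for every length.

Let $M$ be the adjacency operator on $\{0,1\}^{m-300}$. The number of edges of $\Gamma_m$ spanned by $W$ is $\langle1_W,M^{100}1_W\rangle$. Splitting $1_W$ into its mean and a part of mean zero gives

$$\langle1_W,M^{100}1_W\rangle\le2^{300}\frac{|W|^2}{2^{m-300}}+50^{50}|W|. \tag{A.1}$$

For $|W|\le2^{m-317}$, each term is at most $2^{283}|W|$. □

*Proof (Lemma 2).* Choose all values $h_j(\alpha)$ independently and uniformly. Let $1\le i\le4\rho=2^{286}$. The probability that all $2048i$ values on a given set of $i$ arguments lie in a given set of $i$ strings is at most $2^{-2048i}$. There are at most $2^{301i}2^{287i}$ pairs of such sets.

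Since $\sum_{i\ge1}2^{-1460i}<1$, there is a table for which every set of $i\le4\rho$ arguments has at least $i$ values. The claim follows from Hall's marriage theorem. □

*Proof (Theorem 1).* Requests are edges of $\Gamma_m$. The algorithm maintains a set $W$ of vertices, initially empty. It fixes an answer for every edge spanned by $W$, whether or not that edge has been requested. Between requests the following invariant holds, with edges counted in both directions:

$$\text{every vertex outside }W\text{ is joined to }W\text{ by at most }2\rho\text{ edges.} \tag{A.2}$$

A request is processed in three steps.

1. *Closure.* Add its endpoints to $W$. Then, as long as some vertex violates (A.2), add one such vertex.

   To bound $|W|$, consider any moment during the $i$th request. Let $a$ be the total number of vertices added so far because they violated (A.2). Then $|W|\le a+2i$, and $W$ spans at least $2\rho a$ edges. As long as $|W|\le2^{m-317}$, Lemma 1 gives $2\rho a\le\rho(a+2i)$. Hence $a\le2i$ and
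   $$|W|\le4i<2^{m-318}. \tag{A.3}$$
   Since $W$ grows one vertex at a time, it never leaves the range of Lemma 1. Thus (A.3) always holds and the closure terminates.

2. *Orientation.* Let $Z$ be the set of vertices added during this request. Assign every edge between $Z$ and the old set $W$ to its endpoint in $Z$. By (A.2) for the old set, each vertex receives at most $2\rho$ such edges.

   By Lemma 1, every nonempty subset of $Z$ contains a vertex incident with at most $2\rho$ of the edges spanned by that subset. Choose such a vertex in $Z$, assign these edges to it, remove it, and repeat. Now every newly spanned edge is assigned to an endpoint in $Z$, and each vertex of $Z$ has at most $4\rho$ edges. It will receive no more during later requests.

3. *Naming.* Label an edge $sz$ assigned to $v$ by $0s$ if $v=z$, and by $1s$ otherwise. Edges assigned to the same vertex have distinct labels, since each $A_s$ is a permutation. Apply Lemma 2 to the labels at $v$. The answer for the edge with label $\alpha=es$ is the bit $e$ followed by $j(\alpha)$.

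The requested edge is now spanned by $W$, so it has an answer. By (5.1), an edge assigned to $v$ with label $\alpha$ is sent to $1\,h_{j(\alpha)}(\alpha)\,v$. Edges assigned to different vertices give different final parts. Edges assigned to the same vertex give different middle parts. Hence there are no collisions.

The degree of $\Gamma_m$ is bounded by a constant, and neighbours in both directions are computable in linear time. Only $W$ and its neighbours are inspected, and each application of Lemma 2 has constant size. The time bound follows from (A.3). □

*Proof (Theorem 2).*

**The two maps.** For strings $u$ with $l(u)\le11$ define the header

$$E(u)\equiv1^{l(u)}\,0\,u\,0^{35-3l(u)}.$$

It has length $36-l(u)$, and $E(\epsilon)=0^{36}$. Let $H_0,H_1,H_2$ be three further headers, namely distinct 35-bit strings beginning with $1^{12}$. No header is a prefix of another.

Write $z^-$ for $z$ without its last bit. On inputs of length at least $c$, and for $b\in\{0,1\}$, put

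$$g_b(E(u)\,y)\equiv\begin{cases}E(ub)\,y&\text{if }l(u)<11,\\ E(\epsilon)\,G_{ub}(y)&\text{if }l(u)=11,\end{cases} \tag{A.4}$$

and

$$\begin{aligned}
g_0(H_0z)&\equiv H_1z^-, & g_1(H_0z)&\equiv H_2z^-,\\
g_0(H_1z)&\equiv H_0\,0\,z^{--}, & g_1(H_1z)&\equiv H_0\,1\,z^{--},\\
g_0(H_2z)&\equiv H_2z^-, & g_1(H_2z)&\equiv E(\epsilon)\,z^{--}.
\end{aligned} \tag{A.5}$$

On all other nonempty inputs, both maps delete the last bit. Both fix $\epsilon$.

Every rule reduces the length by exactly one. The first $c$ input bits determine the rule and, where needed, the word $s$ in (5.1). The remaining input is copied with bounded delay or passed through $A_s$. Therefore $g_0$ and $g_1$ are finite-state.

**The paths.** Each string $x$ owns a path $p_0(x),p_1(x),\ldots$, in which every member is obtained from the preceding one by (A.4). Initially the path consists only of

$$p_0(x)\equiv0^cx=E(\epsilon)\,0^{320}x.$$

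Call $y$ the *body* of $E(u)y$.

At stage $T=1,2,\ldots$, run $D$ for $T$ steps on all $q$ with $2^{l(q)}\le T$. Whenever a new computation $D(q)=x$ is found, extend the path of $x$ until its last member has length at most $l(q)+c$.

To extend a path beyond a member $E(\epsilon)y$, submit $y$ to the algorithm of Theorem 1 for the length $m=l(y)$. One instance of that algorithm is kept for each $m$. Its answer $w=w_1\ldots w_{12}$ prescribes the next twelve moves,

$$E(\epsilon)y\to E(w_1)y\to\cdots\to E(w_1\ldots w_{11})y\to E(\epsilon)G_w(y).$$

They are carried out when needed, possibly at later stages.

We check by induction over the requests that Theorem 1 applies and that no two paths share a body. A request of length $m$ is made for $x$ only when $36+m>l(q)+356$, which implies $C_D(x)<m-320$. Thus $m>320$, and fewer than $2^{m-320}$ strings $x$ make such a request. Each makes at most one, and the requests are distinct by the induction hypothesis. By Theorem 1, the new body $G_w(y)$ differs from all other bodies of its length obtained from answers. It also differs from all initial bodies, since it begins with 1.

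The paths are therefore disjoint. The path of $x$ eventually contains exactly one string of each length from $l(x)+c$ down to $\min\{C_D(x),l(x)\}+c$.

**The compiled programs.** For $q=q_1\ldots q_k$ put

$$\hat q\equiv0q_1\,0q_2\ldots0q_k\,01,\qquad t(q)\equiv H_0\,11\,\hat q\,0^{3k+994}.$$

Then $l(t(q))=5k+1033$. After a computation $D(q)=x$ has been processed as above, let $E(\epsilon)y$ be the last member with header $E(\epsilon)$ on the current path of $x$. It is at most 11 steps from the end, so $l(y)\le k+331$. Connect $t(q)$ to it by the following *entry chain* of moves (A.5).

For each bit $b$ of $y$, from last to first, apply $g_0$ and then $g_b$. This inserts $b$ behind the header and removes three final zeros. The result is

$$H_0\,y\,11\,\hat q\,0^j\quad\text{with }j\ge1.$$

Apply $g_1$ to switch to the header $H_2$. Apply $g_0$ until $H_2\,y\,11$ remains. A final application of $g_1$ gives $E(\epsilon)y$. Lengths decrease along the chain and the last is at least $c$, so (A.5) applies throughout.

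Every string on an entry chain determines $x$. Indeed, $\hat q\,0^j$ begins with 0 and contains no 11, so the displayed separator is always the last occurrence of 11. Under the headers $H_0$ and $H_1$, the part behind the separator determines $q$ and hence $x=D(q)$. Under $H_2$, the part before the separator determines $y$, and $x$ is the unique owner of $E(\epsilon)y$. Strings with these three headers lie on no path.

**The machine.** If $p=0^cx$, let $V(p)\equiv x$. Otherwise $V$ simulates the construction until $p$ appears on the path of some $x$ or on an entry chain for $x$, and prints $x$. By the preceding arguments, every member of the path or of an entry chain for $x$ has output $x$, and there are no other halting programs.

The string $t(q)$ has header $H_0$ and determines $q$, so it appears exactly when $D(q)$ halts. This proves part 1. Every entry chain descends to the path of its output. Hence the end of the path is the unique shortest program, which proves part 2. Every other halting program has a successor on a path or an entry chain, which proves part 3. □

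*Proof (Theorem 3).* Use the paths constructed above with $D=D_0$. The last index on the path of $x$ is $d(x)\equiv\max\{0,l(x)-C(x)\}$.

For an integer $B$, consider the following program $f$. On input $p$ it waits until $p$ appears as some $p_j(x')$ with $j\ge B$. It prints $x'$ if $j=B$, and $p_{j-B}(x')$ if $j>B$. Since $l(f)=O(\log B)$, we can fix $B$ with $l(f)<B-c$.

Let $F_2$ consist of all compositions of $B$ maps from $\{g_0,g_1\}$. Let $F_1$ consist of the maps $x\mapsto g(0^cx)$ with $g\in F_2$.

We show by induction that step $i$ is possible exactly when $iB\le d(x)$, and that it then yields $r_i=p_{iB}(x)$. If $iB\le d(x)$, the corresponding $B$ moves of the path give an admissible map.

Conversely, let $p=f'(r_{i-1})$ satisfy $f(p)=r_{i-1}$. Then $p=p_j(x')$ for some $x'$ and $j\ge B$. The difference $l(f(p))-l(p)$ equals $B-c$ if $j=B$, and $B$ if $j>B$.

- If $i=1$, the difference is $B-c$ by the definition of $F_1$. Hence $j=B$ and $x'=x$.
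- If $i>1$, the difference is $B$. Hence $p_{j-B}(x')=p_{(i-1)B}(x)$, and disjointness of the paths gives $x'=x$ and $j=iB$.

This completes the induction, and $k=\lfloor d(x)/B\rfloor$.

Every step saves at least $B-c>l(f)$ bits, which proves part 1. The length of $r_k$ differs from $l(x)-d(x)=C(x)+O(1)$ by at most $B+c$, which proves part 2. For $i\ge1$ we have $V(r_i)=x$, and $r_i$ is found from $x$ and $i$ by simulating the construction. The case $i=0$ is trivial. This proves part 3. □

*Proof (Theorem 4).* Up to stage $T$, fewer than $2T$ computations of $D$ are found, and their outputs have length at most $T$. The paths and entry chains built for them have total size polynomial in $T$. By Theorem 1, the first $T$ stages take time polynomial in $T$.

By stage $T=\max\{2^{l(q)},\tau\}$, the path of $x$ has reached length $l(q)+c$. Thus all its members down to that length run on $V$ in time polynomial in $T$.

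Both neighbours of a path member of length greater than $c$ have a header $E(u)$. If such a neighbour prints $x$, it must be the next member of the path. The procedure therefore follows the path for $l(x)-l(q)\le T$ steps. Each step tests two candidates in parallel and takes time polynomial in $T$. □

*Proof (Theorem 5).* Let $V$ be optimal and $g$ the move. Suppose that all stuck programs have excess at most $a$.

For each $x$ of length $m$, take the first $V$-program found for $x$ and apply $g$ until the length is less than $m$. There are only $2^m-1$ possible results, so two distinct strings $x,x'$ give the same result. The first such pair is computable from $m$. Hence $C_V(x)$ and $C_V(x')$ are $O(\log m)$.

For large $m$, no program for $x$ or $x'$ of length at least $m$ is stuck. All applications of $g$ in these two sequences therefore preserve the output. Their common result prints both $x$ and $x'$, a contradiction. □

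*Proof (Theorem 6).*

1. Replacing $r$ by its running maximum, assume that it is nondecreasing. Suppose that all stuck programs of the optimal machine $V$ have excess at most $a$. Increase $a$ so that also $C_V(x)\le l(x)+a$ for all $x$.

   Let $d$ be a large integer, and let $m$ be large in terms of $d$. Put $w\equiv\lfloor\sqrt m/4^d\rfloor$ and $Q\equiv4^dw$. Divide the residues modulo $Q$ into $4^d$ arcs of $w$ consecutive residues. The *weight* of a string is its number of ones.

   For every $x$ of length $m-a$, let $p_x$ be the first program of length at most $m$ found for $x$. Some arc contains the weights of at least $2^{m-a-2d}$ of these programs. Take the first such arc, and let $X$ consist of the first $2^{m-a-2d}$ corresponding strings $x$.

   A member of $X$ is described by $d$ and its index, written with exactly $m-a-2d$ bits. The length of the index then determines $m$. For sufficiently large $d$, independently of $m$, we get
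   $$C_V(x)\le m-a-2d+O(\log d)\le m-a-d\qquad(x\in X). \tag{A.6}$$

   Hence each $p_x$ with $x\in X$ descends to length at most $m-d$ in at most $d$ steps. Its weight changes by at most $d\,r(m)\le w$. We obtain $|X|$ distinct strings of length at most $m-d$ whose weights lie in $3w$ residue classes.

   Since binomial coefficients are unimodal, one residue class contains the weights of at most
   $$\frac{2^n}{Q}+2\binom n{\lfloor n/2\rfloor}$$
   strings of length $n$. Using $Q\le\sqrt m$ and $m\ge2d$, the sum over $n\le m-d$ is $O(2^{m-d}/Q)$, with an absolute constant. Therefore
   $$2^{m-a-2d}=|X|=O(w\,2^{m-d}/Q)=O(2^{m-3d}),$$
   which is false for large $d$.

2. Two published results are used. Put $\beta(i)\equiv\sum_{j\le i}\binom mj$. Harper's theorem [20] states that if $S\subseteq\{0,1\}^m$ and $|S|\ge\beta(i)$, then at least $\beta(i+R)$ strings lie within Hamming distance $R$ of $S$. Feldman, Friedman and Pippenger [12] proved that if every set $S$ of at most $2k$ left vertices of a finite bipartite graph has at least $2|S|$ neighbours, then any $k$ distinct left vertices can be matched online. As the game is finite, a strategy can be found by exhaustive search.

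   Let $R\equiv\lceil\sqrt m\rceil$. Join $y\in\{0,1\}^m$ to every string obtained by changing at most $R$ bits and then replacing the first two bits by a single 1. These strings have length $m-1$ and lie in $N_r(y)$.

   By the central limit theorem, there is a constant $a\ge16$ such that
   $$\beta(\lfloor m/2-3\sqrt m\rfloor)\ge2^{m-a+1}\quad\text{for all }m>a.$$
   Let $1\le|S|\le2^{m-a+1}$ and choose $i$ with $\beta(i)\le|S|<\beta(i+1)$. Then $i+R\le m/2-\sqrt m$. For $j+1\le m/2-\sqrt m$,
   $$\binom m{j+1}\Big/\binom mj\ge\frac{m/2+\sqrt m}{m/2-\sqrt m}\ge e^{4/\sqrt m},$$
   and summing gives $\beta(j+1)\ge e^{4/\sqrt m}\beta(j)$ in the same range. Hence
   $$\beta(i+R)\ge e^{4(R-1)/\sqrt m}\beta(i+1)\ge8|S|.$$
   The replacement of the first two bits is four-to-one. By Harper's theorem, $S$ has at least $2|S|$ neighbours. So $2^{m-a}$ requests can be matched online.

   Now repeat the path construction without headers. Start the path of $x$ at $0^ax$. Whenever $D_0(q)=x$ is found, extend it through matched neighbours until its length is at most $l(q)+a$. A request of length $m$ implies $C(x)<m-a$, so there are fewer than $2^{m-a}$ of them. Matched neighbours begin with 1 and initial strings with 0, so the paths are disjoint. The machine that prints the owner of each path member is optimal and has no dead ends. □

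*Proof (Theorem 7).* We use [7, Theorem 1], which states the following for a standard machine $D_0$. Let $L$ be a total computable map from strings to finite sets of strings. For every $k$ there is a program $q$ with $k\le l(q)\le k+O(1)$ and output $x=D_0(q)$, such that $2^{l(x)}\le|L(q)|+2$ and $L(q)$ contains no $D_0$-program for $x$ shorter than $k$.

Suppose that $l(t(q))\le l(q)+o(l(q))$. Let $\sigma$ translate $V$ into $D_0$ with constant overhead. Define $L(q)$ as the image under $\sigma$ of all strings reachable from $t(q)$ in at most

$$n(q)\equiv\max\{0,\,l(t(q))-l(q)\}+\lceil\sqrt{l(q)}\,\rceil$$

moves. Then $|L(q)|=2^{o(l(q))}$. For the programs $q$ supplied by the cited theorem, $l(x)=o(k)$ and hence $C_V(x)=o(k)$.

Since stuck programs have bounded excess, a descent from $t(q)$ ends at length $o(k)$. For large $k$ it therefore reaches, within $n(q)$ moves, a program $p$ for $x$ with $l(p)\le l(q)-\sqrt{l(q)}$. Then $\sigma(p)\in L(q)$ is a $D_0$-program for $x$ shorter than $k$, a contradiction. □

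## References

1. Levin, L.A.: Universal sequential search problems. Problemy Peredachi Informatsii **9**(3), 115–116 (1973)
2. Franz, A.: Some theorems on incremental compression. In: AGI 2016. LNAI, vol. 9782, pp. 74–83. Springer (2016)
3. Franz, A., Antonenko, O., Soletskyi, R.: A theory of incremental compression. Inf. Sci. **547**, 28–48 (2021)
4. Bauwens, B., Makhlin, A., Vereshchagin, N., Zimand, M.: Short lists with short programs in short time. Comput. Complex. **27**(1), 31–61 (2018)
5. Teutsch, J.: Short lists for shortest descriptions in short time. Comput. Complex. **23**(4), 565–583 (2014)
6. Zimand, M.: Short lists with short programs in short time – a short proof. arXiv:1302.1109 (2013)
7. Vereshchagin, N.: Short lists with short programs for functions. arXiv:1409.5906 (2014)
8. Silva, J.M.: The program is still there, and searching for it obeys a conservation law. arXiv:2606.13799 (2026)
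9. Myrisiotis, D.: Reconfiguration of time-bounded descriptions. arXiv:2611.09020 (2026)
10. Muchnik, An.A.: Conditional complexity and codes. Theor. Comput. Sci. **271**, 97–109 (2002)
11. Musatov, D., Romashchenko, A., Shen, A.: Variations on Muchnik's conditional complexity theorem. Theory Comput. Syst. **49**(2), 227–245 (2011)
12. Feldman, P., Friedman, J., Pippenger, N.: Wide-sense nonblocking networks. SIAM J. Discrete Math. **1**(2), 158–173 (1988)
13. Arora, S., Leighton, F.T., Maggs, B.M.: On-line algorithms for path selection in a nonblocking network. SIAM J. Comput. **25**(3), 600–625 (1996)
14. Capalbo, M., Reingold, O., Vadhan, S., Wigderson, A.: Randomness conductors and constant-degree lossless expanders. In: STOC 2002, pp. 659–668 (2002)
15. Trevisan, L., Vadhan, S., Zuckerman, D.: Compression of samplable sources. Comput. Complex. **14**(3), 186–227 (2005)
16. Li, M., Vitányi, P.M.: An Introduction to Kolmogorov Complexity and Its Applications, 3rd edn. Springer, New York (2008)
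17. Jimbo, S., Maruoka, A.: Expanders obtained from affine transformations. Combinatorica **7**(4), 343–355 (1987)
18. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. **43**(4), 439–561 (2006)
19. Håstad, J., Impagliazzo, R., Levin, L.A., Luby, M.: A pseudorandom generator from any one-way function. SIAM J. Comput. **28**(4), 1364–1396 (1999)
20. Harper, L.H.: Optimal numberings and isoperimetric problems on graphs. J. Combin. Theory **1**(3), 385–393 (1966)
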